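# Fit or Collapse: Tied Cross-Entropy Embeddings Converge to Finite Helices

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a softmax model of unlimited width use only a few Fourier features? We answer this question for tied embeddings trained on translation-invariant statistics. On long cycles, every target with exponentially decaying tails obeys a dichotomy. Either the limiting model fits it exactly, or the optimal geometry converges to a helix made of one linear direction and finitely many circles. Every sparse target collapses in this way, every such helix arises from a sparse target, and the dichotomy fails for stretched-exponential tails.

Under a generic fourth-moment condition, the exact optimum has rank bounded independently of the vocabulary size. For a uniform context window of size $R$, this rank is $R$ up to logarithmic factors. Label smoothing of any fixed strength leaves the limiting helix unchanged. We also prove finite-dimensional collapse on lattices of every dimension, for generic light-tailed targets with kurtosis below three.

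## 1 Introduction

Embedding models such as word2vec and node2vec (Mikolov et al., 2013; Grover & Leskovec, 2016) are usually analyzed as matrix factorizations (Levy & Goldberg, 2014). For translation-invariant statistics, this view predicts Fourier embeddings whose amplitudes follow the spectrum of the data (Karkada et al., 2026), and it extends to other symmetry groups (Storan et al., 2026). A wide tied model should then use the entire positive part of that spectrum.

Learned representations are often more economical. Language models represent numbers with a few dominant frequencies (Zhou et al., 2024; Fu et al., 2026), which form a *generalized helix* together with a linear direction (Kantamneni & Tegmark, 2025). On graphs, Noroozizadeh et al. (2025) observed that tied embeddings trained with cross-entropy (CE) become low-rank without a bottleneck or regularization.

Behnia & Thrampoulidis (2026) proved one instance of this collapse: for the nearest-neighbor walk on a cycle, the tied optimum is a circle. Their proof rests on a trigonometric inequality specific to that walk. Their experiments suggest that sparsity causes the collapse and that label smoothing restores the factorization picture. This leaves open which targets collapse, to which geometries, and in how many dimensions.

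We study these questions for general translation-invariant targets. Secs. 2 and 3 reduce large vocabularies to a variational problem, Sec. 4 treats the regime where factorization is accurate, and Sec. 5 gives the main results:

1. In one dimension, a light-tailed target that cannot be fitted exactly produces a finite helix. The limits of sparse targets are precisely the finite helices.
2. Generically, the exact rank is bounded in the vocabulary size. For a uniform window, it is nearly proportional to the window size.
3. On $n$ tokens, smoothing of strength $\epsilon$ preserves the limit whenever $n(1-\epsilon)\to\infty$. The factorization picture holds when $n(1-\epsilon)\to0$.

Deducing a discrete optimizer from an analytic optimality condition goes back to Smith (1971), and Polyanskiy & Wu (2020) count atoms in this way for mixture models. Here analyticity depends on the tails of the unknown optimizer, so it must first be proved. We do this with a moment argument of Linnik (see Linnik & Ostrovskii, 1977), which shows that any misfit forces the embedding to develop a linear direction.

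## 2 Setup

The vocabulary is $G=\mathbb Z_n^D$, of size $N=n^D$. The case $D=1$ is the cycle.

**Definition 2.1 (Step law).** A *step law* is a symmetric probability distribution $q$ on $\mathbb Z^D$ with finite second moment whose support generates $\mathbb Z^D$. It is *sparse* if its support is finite, and *light-tailed* if $\mathbb E_qe^{t|x|}<\infty$ for some $t>0$.

We write $\hat q(\xi)=\mathbb E_q\cos(\xi\cdot x)$ and, for $D=1$, $m_r(q)=\mathbb E_qx^r$. Open and dense sets of laws refer to the norm $\|q\|_{(4)}=\sum_x(1+|x|^4)|q(x)|$.

Fix $q$ and a smoothing level $\epsilon=\epsilon_n\in[0,1)$, and put $\gamma=1-\epsilon$. The targets and the tied CE loss are

$$
\mathbf Y_{ij}=\gamma\sum_{x\equiv i-j}q(x)+\frac{\epsilon}{N},
\qquad
\mathcal L_n(\mathbf W)=-\frac1N\sum_{i,j}\mathbf Y_{ij}\log\mathbb S_i(\mathbf W\mathbf w_j).
\tag{1}
$$

Here $\mathbb S$ is the softmax, and $\mathbf W\in\mathbb R^{N\times d}$ has rows $\mathbf w_i$. Unless stated otherwise, $d\ge N$. We denote the minimum by $\mathcal L_n^\star$. Frequencies lie in $(-\pi,\pi]^D$, and $\hat G$ is the grid of those in $(2\pi/n)\mathbb Z^D$.

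## 3 Preliminaries

The first lemma is the Fourier reduction of Behnia & Thrampoulidis (2026), stated for general $q$. All proofs are in App. A.

**Lemma 3.1.** *There is a unique even function $c_n\ge0$ on $\hat G\setminus\{0\}$ such that every minimizer of (1) satisfies*

$$
\psi_n(x):=\tfrac12\|\mathbf w_{j+x}-\mathbf w_j\|^2=\sum_{\xi\ne0}c_n(\xi)(1-\cos(\xi\cdot x)).
$$

*The learned distribution $p_n\propto e^{-\psi_n}$ on $G$ obeys, for $\xi\ne0$,*

$$
\hat p_n(\xi)\ge\gamma\hat q(\xi),\qquad\text{with equality if }c_n(\xi)>0.
\tag{2}
$$

Call $\xi$ *active* if $c_n(\xi)>0$. The number $r_n$ of active frequencies is the rank of the centered optimal embeddings.

To describe limits, let $\mathcal C$ be the cone of functions on $\mathbb Z^D$ such that $\psi(x-y)=\frac12\|\mathbf w_x-\mathbf w_y\|^2$ for some vectors in a Hilbert space. It is closed under pointwise limits.

**Fact 1** (von Neumann & Schoenberg, 1941; Berg & Forst, 1975). *The elements of $\mathcal C$ are exactly the functions*

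$$
\psi(x)=x^\top\mathbf Ax+\int_{\xi\ne0}(1-\cos(\xi\cdot x))\,d\mu(\xi),
\tag{3}
$$

*where $\mathbf A\succeq0$ and $\mu\ge0$ is a symmetric measure on the torus with $\int|\xi|^2d\mu<\infty$. The pair $(\mathbf A,\mu)$ is unique, and $e^{-t\psi}$ is positive definite for every $t>0$.*

The matrix $\mathbf A$ describes linear features, and $\mu$ describes Fourier features. Define

$$
F(\psi)=\log Z(\psi)+\mathbb E_q\psi,\qquad Z(\psi)=\sum_{x\in\mathbb Z^D}e^{-\psi(x)}.
$$

**Proposition 3.2 (Large-vocabulary limit).** *The functional $F$ has a unique minimizer $\psi^\star\in\mathcal C$. Put $p=e^{-\psi^\star}/Z(\psi^\star)$. If $\gamma N\to\infty$, then for every $x$,*

$$
\psi_n(x)\to\psi^\star(x),\qquad p_n(x)/\gamma\to p(x).
$$

*Moreover, embeddings of any width with loss $\mathcal L_n^\star+o(\gamma)$ satisfy $\frac12\|\mathbf w_{j+x}-\mathbf w_j\|^2\to\psi^\star(x)$ in probability, for uniform $j\in G$.*

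The limit is characterized by the *residual* $g=\hat p-\hat q$.

**Lemma 3.3 (Optimality).** *At the minimizer,*

$$
g\ge0,\qquad g=0\text{ on }\operatorname{supp}\mu.
\tag{4}
$$

*If $\mathbf A\succ0$, then $p$ and $q$ have the same covariance. Conversely, let $\psi\in\mathcal C$ have $Z(\psi)<\infty$. If the law $p\propto e^{-\psi}$ satisfies (4) and $\mathbb E_px^\top\mathbf Ax=\mathbb E_qx^\top\mathbf Ax$, then $\psi=\psi^\star$.*

## 4 Warm-up: When CE Behaves Like MSE

Replacing CE by a mean squared error (MSE) predicts a learned spectrum proportional to $\max(\hat q,0)$. This is correct when the signal is weak compared with the uniform background.

**Proposition 4.1.** *If $\gamma N\to0$ as $n\to\infty$, then*

$$
\max_{\xi\in\hat G\setminus\{0\}}\big|c_n(\xi)/\gamma-\max(\hat q(\xi),0)\big|\to0.
$$

*In particular, $r_n=\Theta(N)$.*

The rest of the paper concerns the opposite regime $\gamma N\to\infty$, which includes every fixed $\epsilon<1$.

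## 5 CE Loss

We take $D=1$ until Sec. 5.3. Call $q$ *realizable* if $q\propto e^{-\psi}$ for some $\psi\in\mathcal C$. This is the analogue of the exact-fit condition of Vock et al. (2026) for contrastive losses.

**Theorem 5.1 (Fit or collapse).** *Let $q$ be light-tailed. If $q$ is realizable, then $p=q$. Otherwise, there are $a>0$, a finite $k\ge0$, weights $b_j>0$ and frequencies $0<\omega_1<\dots<\omega_k\le\pi$ such that*

$$
\psi^\star(x)=ax^2+\sum_{j=1}^kb_j(1-\cos\omega_jx).
\tag{5}
$$

*Equivalently, the limiting geometry is the helix*

$$
\mathbf w_x=\Big(\sqrt{2a}\,x,\ \big(\sqrt{b_j}\cos\omega_jx,\ \sqrt{b_j}\sin\omega_jx\big)_{j\le k}\Big).
$$

The helix has dimension $d^\star=2k+1$, or $2k$ if $\omega_k=\pi$.

A single zero of $q$ rules out realizability. Hence every sparse law collapses, as does every light-tailed law without self-loops. For example, $q(x)\propto e^{-|x|}$ is realizable, and its embedding has orthogonal increments and infinite dimension. Deleting its self-loop turns the limit into a finite helix.

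The proof has three steps. If the zeros of $g$ accumulate at the origin, then $p$ and $q$ share all moments and coincide. Otherwise the Fourier part of $\psi^\star$ is bounded, so the softmax can be normalized only if $a>0$. Then $p$ has Gaussian tails, and the analytic function $g$ has finitely many zeros.

The next result shows that the list of geometries cannot be shortened, and that the tail exponent cannot be lowered.

**Theorem 5.2 (Sharpness).**

1. *Every function of the form (5) is the minimizer for some sparse $q$, which can be chosen with $m_4(p)>m_4(q)$.*
2. *For every $\alpha\in(0,1)$, there is a non-realizable step law with $q(x)=O(e^{-|x|^\alpha})$ whose limiting geometry is infinite-dimensional.*

### 5.1 Sparse Targets

We now set $\epsilon=0$ and study the rank at finite $n$. The following bound locates the learned frequencies using only the target. It follows from a variant of the lattice Gaussian inequality of Regev & Stephens-Davidowitz (2017); see also Price (2016). Our proof uses the duplicate variables of Ginibre (1970).

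**Lemma 5.3.** *In every dimension, $\hat p(\xi)\ge\exp(-\frac12\mathbb E_q(\xi\cdot x)^2)$.*

By (4), a frequency can be learned only where $\hat q$ reaches this Gaussian. For the nearest-neighbor walk, $\cos\xi<e^{-\xi^2/2}$ on $(0,\pi]$, so $k=0$. The limit is a line, which is the local limit of the circle found by Behnia & Thrampoulidis.

**Theorem 5.4 (Bounded rank).** *Let $\epsilon=0$, and let $q$ be light-tailed and not realizable.*

1. *Width $2k+2$ attains loss $\mathcal L_n^\star+o(1)$. No width below $d^\star$ does.*
2. *Always $m_4(p)\ge m_4(q)$. If this inequality is strict, then $d^\star\le r_n\le\nu$ for all large $n$, where $\nu<\infty$ counts the zeros of $g$ in $(-\pi,\pi]$ with multiplicity.*
3. *The inequality is strict whenever $m_4(q)<3m_2(q)^2$. It is also strict on an open dense subset of the light-tailed laws, and of the sparse laws.*

For the standard skip-gram window, we determine the rank up to logarithmic factors.

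**Theorem 5.5 (Rank and window size).** *Let $\epsilon=0$ and let $q$ be uniform on $\{\pm1,\dots,\pm R\}$. There are absolute constants $c,C>0$ such that, for all $n\ge n_0(R)$,*

$$
\frac{cR}{\log2R}\le r_n\le CR\sqrt{\log2R}.
$$

The MSE proxy predicts rank $\Theta(n)$ for each of these targets.

### 5.2 Dense Targets with Label-Smoothing

Smoothing removes every zero from $\mathbf Y$, but it does not appear in $F$.

**Theorem 5.6.** *Let $q$ be light-tailed and not realizable. If $n(1-\epsilon_n)\to\infty$, then the optimal geometry converges to the same helix as without smoothing, and $r_n=o(n)$.*

Behnia & Thrampoulidis observed at $n=30$ that the smoothed tied spectrum resembles the positive part of the target spectrum. That part has rank about $n/2$. For fixed $\epsilon$, the resemblance is therefore a finite-size effect. Prop. 4.1 explains why it improves as $\epsilon\to1$, and the two results place the crossover at $1-\epsilon\asymp1/n$.

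### 5.3 Higher-Dimensional Lattices

Call $q$ *platykurtic* if $\mathbb E_q(u\cdot x)^4<3(\mathbb E_q(u\cdot x)^2)^2$ for every $u\ne0$.

**Theorem 5.7.** *Let $D\ge1$, let $q$ be light-tailed and platykurtic, and let $\gamma N\to\infty$. Then $\mathbf A\succ0$, the measure $\mu$ is finite and supported on a Lebesgue-null set, and $r_n=o(N)$. For an open dense subset of these laws, $\mu$ has finite support.*

Thus all $D$ coordinates are represented linearly, and generically the remaining features are finitely many plane waves.

## 6 Discussion and Limitations

For light-tailed statistics on a cycle, the failure of a tied softmax to fit its target produces both a linear feature and a finite Fourier spectrum. This gives a mechanism for helices that needs no bottleneck, weight decay or arithmetic task.

The results concern minimizers and near-minimizers of the bilinear model. They do not address transformer training or the particular periods found in language models. Convergence is at fixed offsets, and we give no rate. We do not know whether the exact rank bound survives when $m_4(p)=m_4(q)$, or whether every sparse target has a finite spectrum when $D\ge2$.

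## A Proofs

We write $H$ for entropy. Since $\sqrt\psi$ is subadditive and a finite subset of $\operatorname{supp}q$ generates $\mathbb Z^D$,

$$
\psi(x)\le C_q|x|^2\,\mathbb E_q\psi\qquad(\psi\in\mathcal C),
\tag{6}
$$

with $C_q$ locally bounded in $q$.

### A.1 Proofs of Lem. 3.1 and Prop. 4.1

**Lem. 3.1.** Consider circulant logits $L(x)=\sum_{\xi\ne0}c(\xi)\cos(\xi\cdot x)$ with even $c\ge0$, and put $\psi=L(0)-L$. Their loss is

$$
\log\sum_{x\in G}e^{-\psi(x)}+\sum_{\xi\ne0}c(\xi)(1-\gamma\hat q(\xi)).
$$

This is coercive because $\hat q<1$ away from zero. It therefore has a minimizer $c_n$, whose first-order conditions are (2).

Let $\mathbf L^\star$ be the corresponding logit matrix and $\mathbf P_{ij}=p_n(i-j)$. By (2), $\mathbf P-\mathbf Y\succeq0$ and $\langle\mathbf P-\mathbf Y,\mathbf L^\star\rangle=0$. For any $\mathbf W$,

$$
\mathcal L_n(\mathbf W)=H(p_n)+\frac1N\sum_j\mathrm{KL}\big(\mathbf P_{\cdot j}\,\|\,\mathbb S(\mathbf W\mathbf w_j)\big)+\frac1N\langle\mathbf P-\mathbf Y,\mathbf W\mathbf W^\top\rangle.
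\tag{7}
$$

The last two terms are nonnegative and vanish at $\mathbf L^\star$, so $\mathbf L^\star$ is globally optimal. At any minimizer, each column of $\mathbf W\mathbf W^\top-\mathbf L^\star$ is constant. By symmetry the whole matrix is constant, which proves uniqueness. ∎

**Prop. 4.1.** Let $L$ be the optimal function above and $S=N^{-1}\sum_Ge^L\ge1$. Comparison with zero logits gives $\log S\le\gamma L(0)$. Also $S\ge e^{L(0)}/N$. Hence $L(0)\le(\log N)/(1-\gamma)$ and $S\to1$.

For $\xi\ne0$, we have $S\hat p_n(\xi)=c_n(\xi)+e(\xi)$, where $e(\xi)$ is the normalized Fourier coefficient of $e^L-1-L$. This function is positive definite, so $e(\xi)\ge0$. Condition (2) reads

$$
c_n=\max(S\gamma\hat q-e,0).
$$

Thus $c_n\le S\gamma$ and $|L|\le SN\gamma\to0$. For large $n$, Parseval's identity gives $e(\xi)\le N^{-1}\sum_GL^2\le NS^2\gamma^2=o(\gamma)$. This proves the limit. The rank claim follows because $\hat q\ge1/2$ near zero. ∎

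### A.2 Proof of Prop. 3.2

Put $h_n=-\gamma\log\gamma+\epsilon\log(N/\epsilon)$, with $h_n=0$ when $\epsilon=0$, and let $\Phi_n=(\mathcal L_n^\star-h_n)/\gamma$.

**Upper bound.** We show that $\limsup\Phi_n\le F(\psi)$ for each $\psi\in\mathcal C$. Since $F(\psi+\delta|x|^2)\to F(\psi)$ as $\delta\downarrow0$, we may assume $\psi\ge\delta|x|^2$.

The function $K=Me^{-\psi/M}$ is positive definite and summable, and $K\ge M-\psi$. As $M\to\infty$,

$$
e^{-M}\sum_x(e^{K(x)}-1)=\sum_{l\ge1}\frac{e^{-M}M^l}{l!}Z(l\psi/M)\longrightarrow Z(\psi).
$$

Indeed, the Poisson weights concentrate at $l/M=1$. The range $l<M/2$ has exponentially small weight, and $Z(l\psi/M)=O(M^{D/2})$ there.

Fix $\bar Z>Z(\psi)$ and define $M$ by $e^M\bar Z=\gamma N/\max(\epsilon,1/N)$. Then $M\to\infty$ and $M\le2\log N$. The periodization of $K$ defines positive semidefinite logits on $G$. It is at least $K$ everywhere, and at most $K+o(1/N)$ on $(-n/2,n/2]^D$. Therefore

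$$
\mathcal L_n^\star\le\log(N+e^M\bar Z)-\gamma M+\gamma\mathbb E_q\psi+o(\gamma).
$$

If $\epsilon\ge1/N$, the first two terms sum to $h_n+\gamma\log\bar Z$. If $\epsilon<1/N$, they do so up to $o(1)$, and $\gamma\to1$. Letting $\bar Z\downarrow Z(\psi)$ proves the bound.

**Lower bound.** Let $v$ be a finitely supported distribution on $\mathbb Z^D$. For large $n$, view it on $G$ and put $v_n=\gamma v+\epsilon/N$. Then

$$
\mathcal L_n^\star=H(v_n)+\mathrm{KL}(v_n\|p_n)+\gamma(\mathbb E_q\psi_n-\mathbb E_v\psi_n).
$$

With $s=\gamma v(x)$ and $t=\epsilon/N$, the difference $h_n+\gamma H(v)-H(v_n)$ is the sum over $x\in\operatorname{supp}v$ of the nonnegative terms

$$
s\log(1+t/s)+t\log(1+s/t)\le\frac{1+\log(1+\gamma N)}N=o(\gamma).
$$

Consequently,

$$
\Phi_n=H(v)+\mathbb E_q\psi_n-\mathbb E_v\psi_n+\gamma^{-1}\mathrm{KL}(v_n\|p_n)+o(1).
\tag{8}
$$

Taking $v$ to be the point mass at zero bounds $\mathbb E_q\psi_n$, so $\psi_n\le C|x|^2$ by (6). Along any subsequence with a pointwise limit $\psi$, dominated convergence gives $\mathbb E_q\psi_n\to\mathbb E_q\psi$. Taking $v\propto e^{-\psi}$ on larger and larger boxes gives $\liminf\Phi_n\ge F(\psi)$ along that subsequence.

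Hence $\psi$ minimizes $F$. By Hölder's inequality and the normalization $\psi(0)=0$, $F$ is strictly convex where finite. The minimizer is therefore unique, $\psi_n\to\psi^\star$, and $\Phi_n\to F(\psi^\star)$.

**Convergence of the distributions.** Let $v$ be $p$ conditioned on a centered box $Q$, with $\delta=-\log p(Q)\le1$. By (8), $\mathrm{KL}(v_n\|p_n)/\gamma\to\delta$. So for large $n$,

$$
\|\sqrt{v_n}-\sqrt{p_n}\|_2^2\le\mathrm{KL}(v_n\|p_n)\le2\delta\gamma.
$$

Since $v_n\le2\gamma$, this gives $(\sqrt{v_n}+\sqrt{p_n})^2\le18\gamma$, and hence $\|v_n-p_n\|_2^2\le36\delta\gamma^2$. Letting $Q$ grow proves $p_n(x)/\gamma\to p(x)$.

At active frequencies, $\hat v_n-\hat p_n=\gamma(\hat v-\hat q)$. Also $|\hat v-\hat p|\le2\delta$. Parseval's identity, followed by $\delta\to0$, gives $N^{-1}\sum_{\xi\text{ active}}g(\xi)^2\to0$. Thus $\limsup r_n/N$ is at most the normalized measure of the closed set $\{|g|\le t\}$, for every $t>0$. In particular,

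$$
\{g=0\}\text{ is Lebesgue-null}\quad\Longrightarrow\quad r_n=o(N).
\tag{9}
$$

**Near-minimizers.** Write $\mathbf S_{ij}=\mathbb S_i(\mathbf W\mathbf w_j)$. If the excess loss is $o(\gamma)$, then (7) and the same square-root bound give $\mathbf S_{j+x,j}/\gamma\to p(x)$ in probability. Now use

$$
\|\mathbf w_i-\mathbf w_j\|^2=\log\frac{\mathbf S_{ii}\mathbf S_{jj}}{\mathbf S_{ij}\mathbf S_{ji}}.\qquad∎
$$

### A.3 Proof of Lem. 3.3

Adding $t(1-\cos(\xi\cdot x))$ to $\psi^\star$ is feasible for $t\ge0$. The derivative of $F$ at $t=0$ is $g(\xi)$, so $g\ge0$. Rescaling $\mu$ on $\{|\xi|\ge\delta\}$ is a bounded perturbation that is feasible in both directions, so $\int_{|\xi|\ge\delta}g\,d\mu=0$. Continuity of $g$ gives (4). If $\mathbf A\succ0$, we may vary it freely, which gives equality of covariances.

Conversely, $g\ge0$ and Fatou's lemma give $\mathbb E_p(u\cdot x)^2\le\mathbb E_q(u\cdot x)^2$ for all $u$. By (3), $\mathbb E_p\psi'\le\mathbb E_q\psi'$ for every $\psi'\in\mathcal C$, and the hypotheses give equality for $\psi'=\psi$. Gibbs' inequality yields

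$$
F(\psi')\ge\log Z(\psi')+\mathbb E_p\psi'\ge H(p)=F(\psi).\qquad∎
$$

We will also need continuity in the target.

**Lemma A.1.** *Let $q^l\to q$ in $\|\cdot\|_{(4)}$, with minimizers $\psi^l$ and learned laws $p^l$. Then $\psi^l\le C|x|^2$, and $\psi^l\to\psi^\star$ and $p^l\to p$ pointwise.*

*Proof.* Comparison with $|x|^2$ and (6) give the uniform bound. It implies $\mathbb E_{q^l}\psi^l-\mathbb E_q\psi^l\to0$. Comparison with $\psi^\star$ then gives $F(\psi^l)\to F(\psi^\star)$. By Fatou's lemma and uniqueness, every pointwise limit is $\psi^\star$. Dominated convergence gives $\mathbb E_q\psi^l\to\mathbb E_q\psi^\star$, so $Z(\psi^l)\to Z(\psi^\star)$. ∎

### A.4 Proofs of Thms. 5.1 and 5.6

If $q$ is realizable, Lem. 3.3 applies with $g=0$ and gives $p=q$. Suppose it is not, so that $p\ne q$.

We first show that the zeros of $g$ do not accumulate at the origin. For $j\ge1$, define

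$$
\phi_j(t)=(-1)^j\Big(\cos t-\sum_{l<j}\frac{(-1)^lt^{2l}}{(2l)!}\Big).
$$

For all real $t$, we have $0\le\phi_j(t)\le t^{2j}/(2j)!$. Also $\phi_j(t)/t^{2j}\to1/(2j)!$ as $t\to0$.

Suppose that $g(\xi_i)=0$ with $0\ne\xi_i\to0$. Assume inductively that $p$ and $q$ have equal, finite even moments of all orders below $2j$. This holds for $j=1$. Then

$$
\mathbb E_p\frac{\phi_j(\xi_ix)}{\xi_i^{2j}}=\mathbb E_q\frac{\phi_j(\xi_ix)}{\xi_i^{2j}}.
$$

Fatou's lemma gives $m_{2j}(p)\le m_{2j}(q)<\infty$, and dominated convergence then gives equality. Odd moments vanish by symmetry. A light-tailed law is determined by its moments, so $p=q$, a contradiction.

By (4), $\mu$ therefore vanishes near the origin and is finite. Hence $\psi^\star(x)=ax^2+O(1)$, and $Z(\psi^\star)<\infty$ forces $a>0$. It follows that $\hat p$ is entire. Since $q$ is light-tailed, $g$ is a nonzero periodic function that is analytic in a strip around the real axis. It has finitely many real zeros per period, so (4) gives (5).

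Thm. 5.6 now follows from Prop. 3.2 and (9). ∎

### A.5 Proof of Thm. 5.2

**Part 1.** Let $\psi$ have the form (5), and put $p\propto e^{-\psi}$. Define

$$
T(z)=(1-z)^2\prod_j(z-\cos\omega_j)^2.
$$

Using Chebyshev polynomials, write $\sum_{|x|>R}p(x)\cos\xi x=\tau_R(\cos\xi)$. The Gaussian tails of $p$ imply that $\tau_R$ is entire and tends to zero locally uniformly as $R\to\infty$.

Divide by $T$ to get $\tau_R=Tu_R+\rho_R$, where $\rho_R$ is a polynomial of degree less than $\deg T$. For $z\in[-1,1]$,

$$
u_R(z)=\frac1{2\pi i}\oint_{|\zeta|=2}\frac{\tau_R(\zeta)}{T(\zeta)(\zeta-z)}\,d\zeta.
$$

Thus $u_R\to0$ uniformly on $[-1,1]$, and the coefficients of $\rho_R$ tend to zero. Define $q$ by

$$
\hat q(\xi)=\sum_{|x|\le R}p(x)\cos\xi x+(\rho_R-\eta T)(\cos\xi).
$$

Choose $\eta>0$ small and then $R$ large. Then $q$ is positive on $[-R,R]$ and zero elsewhere, and

$$
g(\xi)=T(\cos\xi)\big(\eta+u_R(\cos\xi)\big)\ge0.
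$$

This residual vanishes at each $\pm\omega_j$, and to order exactly four at zero. Hence $q$ has total mass one, $m_2(p)=m_2(q)$ and $m_4(p)>m_4(q)$. Lem. 3.3 shows that $\psi$ is optimal.

**Part 2.** Choose $\alpha<\beta<\beta'<1$ and let

$$
\psi(x)=\int_{-1}^1\frac{1-\cos\xi x}{|\xi|^{1+\beta}}\,d\xi\asymp|x|^\beta,\qquad p\propto e^{-\psi}.
$$

Take $t_l\propto l^{-1/\beta'}$ with $\sum_{l\ge1}t_l=1/2$, and set

$$
f(x)=\cos(5x/2)\prod_{l\ge1}\frac{\sin t_lx}{t_lx}.
$$

Counting the factors with $t_l|x|\ge2$ gives $|f(x)|\le Ce^{-c|x|^{\beta'}}$. Moreover, $f$ is the characteristic function of a law supported in $\{2\le|\xi|\le3\}$. So $\hat f$ is nonnegative, nonzero and supported there.

For small $\eta>0$, $q=p-\eta f$ is a step law between $p/2$ and $2p$. Its residual $g=\eta\hat f$ vanishes on $[-1,1]$, so $\psi^\star=\psi$ by Lem. 3.3. Since $p\ne q$, the target is not realizable.

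Finally, the increments $\mathbf w_{x+1}-\mathbf w_x$ have Gram matrix $\int e^{i\xi(x-y)}|1-e^{i\xi}|^2d\mu$. Every finite principal submatrix is nonsingular, because a nonzero trigonometric polynomial cannot vanish on $[-1,1]$. ∎

### A.6 Proof of Lem. 5.3

Let $X,X'$ be independent with law $p$, and put $U=X+X'$ and $V=X-X'$. If $\mu$ is finite, the joint law of $(U,V)$ is proportional to

$$
\mathbf 1_{\{u\equiv v\bmod2\}}\exp\Big(-\tfrac12u^\top\mathbf Au-\tfrac12v^\top\mathbf Av+2\int\cos\tfrac{\xi\cdot u}2\cos\tfrac{\xi\cdot v}2\,d\mu\Big).
$$

This is a positive semidefinite kernel in $(u,v)$, by the Schur product theorem. The joint law is positive semidefinite for general $\mu$ as well, by truncating $\mu$ near zero and taking pointwise limits.

The variables $U$ and $V$ have the same law, so $\mathbb E[f(U)f(V)]\ge(\mathbb Ef(U))^2$ for bounded real $f$. Taking $f(u)=\cos(\xi\cdot u)$ gives $\hat p(2\xi)\ge\hat p(\xi)^4$. Iterating and using (4), we obtain for large $l$

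$$
\hat p(\xi)\ge\hat p(\xi/2^l)^{4^l}\ge\hat q(\xi/2^l)^{4^l}\longrightarrow e^{-\frac12\mathbb E_q(\xi\cdot x)^2}.\qquad∎
$$

For light-tailed $q$, Taylor expansion now gives

$$
g(\xi)\ge\tfrac1{24}\big[3(\mathbb E_q(\xi\cdot x)^2)^2-\mathbb E_q(\xi\cdot x)^4\big]-O(|\xi|^6).
\tag{10}
$$

### A.7 Proof of Thm. 5.4

Put $\theta=2\pi/n$ and $\chi_n(x)=(1-\cos\theta x)/(1-\cos\theta)$. Then $\chi_n(x)\le x^2$ and $\chi_n(x)\to x^2$. For $|x|\le n/2$, we also have $\chi_n(x)\ge4x^2/\pi^2$.

**Part 1.** In (5), replace $x^2$ by $\chi_n$ and round each $\omega_j$ to $\hat G$. This geometry is realized by $k+1$ orthogonal circles centered at the origin. By dominated convergence, its loss tends to $F(\psi^\star)=\lim\mathcal L_n^\star$.

Conversely, choose finitely many points of the helix whose affine span has dimension $d^\star$. By Prop. 3.2, any near-minimizing sequence contains configurations whose distances converge to those of these points. Rank is lower semicontinuous, so its affine dimension is eventually at least $d^\star$. In particular, $r_n\ge d^\star$ for large $n$.

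**Part 2.** Since $a>0$, the variances agree and

$$
g(\xi)=\tfrac1{24}(m_4(p)-m_4(q))\xi^4+O(\xi^6).
\tag{11}
$$

Thus $m_4(p)\ge m_4(q)$. Assume the inequality is strict. We claim that for some $\rho\in(0,\pi)$ and all large $n$, no frequency in $[2\theta,\rho]$ is active.

Otherwise, along a subsequence, there are active frequencies $m\theta\to0$ with $m=m(n)\ge2$. Define

$$
T_n(x)=\frac{24\,[m^2(1-\cos\theta x)-(1-\cos m\theta x)]}{(m^4-m^2)\theta^4}.
$$

The inequality $|\sin mt|\le m|\sin t|$ gives $T_n\ge0$. The bracket equals $\phi_2(m\theta x)-m^2\phi_2(\theta x)$, so $T_n(x)\le\frac43x^4$ and $T_n(x)\to x^4$. By (2), $\mathbb E_{p_n}T_n\le\mathbb E_qT_n$. Fatou's lemma on the left and dominated convergence on the right give $m_4(p)\le m_4(q)$. This contradiction proves the claim.

We can therefore write $\psi_n=a_n\chi_n+\tilde\psi_n$, where

$$
0\le a_n\le\psi_n(1),\qquad0\le\tilde\psi_n\le\frac{2\psi_n(1)}{1-\cos\rho}=O(1).
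$$

For any limit point $a'$ of $a_n$, the function $\psi^\star-a'x^2$ is bounded. Hence $a_n\to a$. For large $n$, it follows that $p_n(x)\le e^{-ax^2/3}$ on $|x|\le n/2$. Consequently,

$$
g_n(z)=\sum_{-n/2<x\le n/2}p_n(x)\cos zx-\hat q(z)
$$

converges to $g$ uniformly on a complex strip. By Hurwitz's theorem, $g_n$ eventually has at most $\nu$ real zeros per period. Every active frequency is such a zero, so $r_n\le\nu$.

**Part 3.** The kurtosis criterion follows from (10) and (11). By Lem. A.1 and Fatou's lemma, $m_4(p)$ is lower semicontinuous in $q$, which proves openness.

For density, truncation reduces us to sparse $q$. By Thm. 5.2, there is a sparse $q'$ with the same helix and $m_4(p)>m_4(q')$. The conditions of Lem. 3.3 are preserved under mixtures. So for every $s\in(0,1]$, the law $(1-s)q+sq'$ has that helix and satisfies the strict inequality. ∎

### A.8 Proof of Thm. 5.5

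For the uniform window,

$$
m_2(q)=\frac{(R+1)(2R+1)}6,\qquad\frac{m_4(q)}{m_2(q)^2}=\frac65\cdot\frac{3R^2+3R-1}{2R^2+3R+1}<\frac95.
$$

Thm. 5.4 gives $k+1\le r_n\le\nu$ for large $n$. It suffices to bound $k$ and $\nu$ for large $R$, since the remaining values can be absorbed into the constants. All implied constants below are absolute.

We have $R^2/3\le m_2(q)\le R^2/2$ and, for $0<\xi\le\pi$,

$$
\hat q(\xi)=\frac1{2R}\Big(\frac{\sin((R+\frac12)\xi)}{\sin(\xi/2)}-1\Big)\le\frac{\pi}{2R\xi}.
\tag{12}
$$

With $u=m_2(q)\xi^2/2$, Lem. 5.3 and Taylor's inequalities give $g(\xi)>u^2/5-u^3/6$. Thus $u>6/5$ at each $\omega_j$. It follows that $R\omega_j>2.19$ and $0<\hat q(\omega_j)<0.72$.

**Step 1: the linear coefficient.** Define

$$
\Lambda(x)=\sum_jb_j\cos\omega_jx,\qquad S=\sum_xe^{-ax^2+\Lambda(x)},\qquad\kappa=\sum_jb_j\hat q(\omega_j)\ge0.
$$

Then $p(x)=e^{-ax^2+\Lambda(x)}/S$, and

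$$
F(\psi^\star)=\log S+am_2(q)-\kappa\le F(x^2/R^2)\le\log R+O(1).
\tag{13}
$$

Let $J=\lfloor R/5\rfloor$. Draw $l$ uniformly from $\{1,\dots,J\}$, and let $v$ be the law of the difference of two independent uniform points of $\{1,\dots,l\}$. Then $H(v)\ge\mathbb E\log l\ge\log R-O(1)$ and $m_2(v)\le R^2/150$.

Given $l$, the Fourier transform of this difference is nonnegative and at least $1-(l^2-1)\xi^2/12$. Keeping only $l\le\max(1,1/\omega_j)$ gives

$$
\hat v(\omega_j)\ge\frac{11}{12}\min\Big(1,\frac5{2R\omega_j}\Big)\ge\frac54\hat q(\omega_j).
$$

By Gibbs' inequality,

$$
F(\psi^\star)\ge H(v)+\mathbb E_q\psi^\star-\mathbb E_v\psi^\star\ge\log R-O(1)+\frac{aR^2+\kappa}4.
$$

Together with (13), this gives $a\lesssim R^{-2}$, $\kappa\lesssim1$ and $S\lesssim R$.

For real $t$, Poisson summation gives

$$
\sum_xe^{-a(x-t)^2}e^{i\xi x}=\sqrt{\pi/a}\sum_{l\in\mathbb Z}e^{-(\xi+2\pi l)^2/(4a)}e^{it(\xi+2\pi l)}.
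$$

Hence every real positive definite function $f$ on $\mathbb Z$ satisfies

$$
\Big|\sum_xe^{-a(x-t)^2}f(x)\Big|\le\sum_xe^{-ax^2}f(x).
\tag{14}
$$

Taking $f=e^\Lambda-1$ yields $S\ge\sum_xe^{-ax^2}\ge\sqrt{\pi/a}$. We conclude that $a\asymp R^{-2}$ and $S\asymp R$.

**Step 2: the upper bound.** Taking $f=e^\Lambda$ in (14) gives $\mathbb E_pe^{yx}\le e^{y^2/(4a)}$. Therefore

$$
|g(\xi+iy)|\le e^{O(R^2y^2)}+e^{R|y|}.
$$

At $\xi_l=2\pi l/(2R+1)$, for $1\le l\le2R$, we have $\hat q=-1/(2R)$ and $\hat p\ge0$. So $g(\xi_l)\ge1/(2R)$.

Put $s=4\sqrt{\log2R}/R$. Jensen's formula on the disc of radius $2s$ around $\xi_l$ shows that the concentric disc of radius $s$ contains $O(\log2R)$ zeros. Every real point is within $\pi/R\le s/2$ of some $\xi_l$ modulo $2\pi$, so $O(1/s)$ of these smaller discs cover a period. Thus $\nu\lesssim R\sqrt{\log2R}$.

**Step 3: the lower bound.** For a set of indices $I$, write $\Lambda_I=\sum_{j\in I}b_j\cos\omega_jx$. If $I$ and $I'$ are disjoint, expanding the exponentials shows that $\Lambda_I(e^\Lambda-\Lambda_Ie^{\Lambda_{I'}})$ is positive definite. By (4) and (14),

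$$
\sum_{j\in I}b_j\hat q(\omega_j)=\mathbb E_p\Lambda_I\ge\frac1S\sum_xe^{-ax^2}\Lambda_I(x)^2e^{\Lambda_{I'}(x)}.
\tag{15}
$$

First take $I=\{j\}$ and $I'=\emptyset$. Since $\cos^2\omega_jx-\frac12$ is positive definite, the right side is $\gtrsim b_j^2$. By (12), $b_j\lesssim1/(R\omega_j)$, and so

$$
\psi^\star(1)\le a+\tfrac12\sum_jb_j\omega_j^2\lesssim\frac{k+1}R.
\tag{16}
$$

Next we bound $p(0)$. For $i\ge1$, let

$$
I_i=\{j:2^i\le R\omega_j<2^{i+1}\},\qquad\beta_i=\sum_{j\in I_i}b_j,\qquad B_i=\sum_{l<i}\beta_l.
$$

Apply (15) with $I=I_i$. Its left side is $O(2^{-i}\beta_i)$. On the right, keep only the integers $|x|\le R2^{-i-1}$. There are at least $R2^{-i-1}$ of them, and each has $e^{-ax^2}\gtrsim1$ and $\Lambda_I(x)\ge\beta_i/2$.

With $I'=\emptyset$, this gives $\beta_i\lesssim1$. With $I'=\bigcup_{l<i}I_l$, the same integers satisfy

$$
\Lambda_{I'}(x)\ge B_i-\tfrac12\sum_{l<i}\beta_l4^{l-i}\ge B_i-O(1),
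$$

so $\beta_i\lesssim e^{-B_i}$. Therefore $e^{B_{i+1}}-e^{B_i}=O(1)$. There are $O(\log2R)$ nonempty blocks, which gives

$$
p(0)=\frac{e^{\Lambda(0)}}S\lesssim\frac{\log2R}R.
\tag{17}
$$

Finally, $\hat p\ge\max(\hat q,0)$. By (12), $\hat q\ge1/(4R)$ on the part of $[\pi/6,\pi/3]$ where $\sin((R+\frac12)\xi)\ge3/4$. For large $R$, this set has measure bounded below. Hence

$$
p(0)\psi^\star(1)\ge p(0)-p(1)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat p(\xi)(1-\cos\xi)\,d\xi\gtrsim\frac1R.
$$

Combining this with (16) and (17) gives $k+1\gtrsim R/\log2R$. ∎

### A.9 Proof of Thm. 5.7

By (10), $g>0$ on a punctured neighborhood of zero. So $\mu$ is finite and $\psi^\star=x^\top\mathbf Ax+O(1)$. If $\mathbf A$ were singular, infinitely many lattice points would lie within bounded distance of its kernel, making $Z(\psi^\star)$ infinite. Thus $\mathbf A\succ0$, and $g$ is real-analytic and nonzero. Its zero set is Lebesgue-null, so (4) and (9) prove the first assertions.

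Call $q$ *regular* if $g$ has a positive definite Hessian at each of its zeros other than the origin. These zeros are then finite in number, so $\mu$ has finite support. We show that regular laws are open and dense among light-tailed platykurtic laws.

**Openness.** Let $q^l\to q$ with $q$ regular. Since $\hat q^l\to\hat q$ in $C^4$, Lem. 5.3 gives $g^l(\xi)\ge c|\xi|^4$ on a fixed ball around zero, for large $l$. By Lem. A.1, the measures $\mu^l$ then have bounded mass, and hence $\mathbf A^l\to\mathbf A$.

The laws $p^l$ therefore have uniform Gaussian tails, and $g^l\to g$ in $C^2$. For large $l$, every nonzero zero of $g^l$ lies near a nonzero zero of $g$, where the Hessian of $g^l$ is positive definite.

**Density.** Fix $s\in(0,1)$. Let $\mu'$ be a symmetric, finitely supported measure on $\operatorname{supp}\mu$ with the same mass as $\mu$. Put

$$
\psi'(x)=(1-\delta)x^\top\mathbf Ax+\int(1-\cos(\xi\cdot x))\,d\mu',\qquad p'\propto e^{-\psi'}.
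$$

The difference $\psi^\star-\psi'$ equals $\delta x^\top\mathbf Ax$ plus a uniformly bounded term, which tends to zero pointwise as $\mu'\to\mu$ weakly. Choosing $\delta>0$ small and then $\mu'$ close to $\mu$, we obtain

$$
p'\ge(1-s/2)p,\qquad\|p'-p\|_{(4)}\le s.
$$

Let $\Delta(\xi)=\sum_{i=1}^D(1-\cos\xi_i)$, and define a symmetric, finitely supported sequence $f$ by

$$
\hat f(\xi)=\Delta(\xi)^2\prod_{\omega\in\operatorname{supp}\mu'}\Delta(\xi-\omega).
$$

Set $q'=p'-(1-s)(p-q)-\eta f$. It has total mass one and is at least $sp/2-\eta f$. For small $\eta>0$, it is thus a light-tailed step law with $\|q'-q\|_{(4)}=O(s)$, and it is platykurtic when $s$ is small. Its residual is

$$
\hat p'-\hat q'=(1-s)g+\eta\hat f.
$$

This function is nonnegative and is $O(|\xi|^4)$ at zero, so $p'$ and $q'$ have the same covariance. Its other zeros are exactly the atoms of $\mu'$, and its Hessian is positive definite there. By Lem. 3.3, $\psi'$ is the minimizer for $q'$, and $q'$ is regular. ∎
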